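\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsfonts,amsmath,amssymb,algorithm,algpseudocode,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}

\title{\LARGE \bf Online Control of Opinion Dynamics from Noisy Polls\\
with an Order-Optimal Cost of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner can steer the opinions in a social network toward a target through repeated, costly interventions. Paul et al.\ gave an online algorithm for this task that needs a known network and exact observations, and that estimates the agents' susceptibilities up to a residual error. We give an algorithm that knows neither the network nor the susceptibilities and sees one noisy poll per round. We assume a primitive, nonsingular mixing matrix, known input limits below saturation, and an uncontrolled consensus different from the target. We compare the relative error after $T$ rounds with budget $C$ to the best that a fully informed planner can guarantee for all initial opinions, which is exponentially small in $C$. For a fixed system and noise level, the expected logarithm of the ratio is $O(1+CT^{-1/3})$, and it is $O(1+CT^{-1/2})$ when $C\le T/\log^2T$. The algorithm therefore attains the optimal error exponent. A four-agent Friedkin--Johnsen network with a per-round spending limit shows that the second order is optimal, and that the first is optimal at $C=T$.
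\end{abstract}

\section{INTRODUCTION}
This paper asks how much a planner loses by not knowing the social network that it is trying to influence. In each round the planner pays to pull selected agents toward a target opinion, and the agents then average their opinions with those of others. The return on a payment depends on how susceptible the agent is and on how far the agent's opinion spreads.

The question arises in advertising and in public information campaigns. Such campaigns have a budget and a deadline, and their feedback usually comes from small polls. Learning competes with control in an unusual way here. As opinions approach the target, the response to an intervention disappears below the polling noise, so a successful campaign soon stops producing information.

The underlying models are due to DeGroot \cite{degroot} and to Friedkin and Johnsen \cite{fj}. For known parameters, Mor\u{a}rescu et al.\ \cite{morarescu} allocate a budget over agents and campaigns under input saturation, and show the advantage of targeting central agents. Fontan et al.\ \cite{fontan} optimize campaigns in a Friedkin--Johnsen model, and Gentil and Bhaya \cite{gentil} solve a sparse one-step control problem. For unknown parameters, Zhang et al.\ \cite{zhang} obtain long-run average tracking in a different nonlinear model, in which the state is observed exactly and is excited by process noise. Finite-sample results for bilinear systems are reviewed in \cite{sattar}.

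The closest work is that of Paul, Cruz Juarez, Deshmukh and Savla \cite{paul}, whose model we use. They assume that the network is known and that all opinions are observed exactly. Their online guarantee \cite[Prop.~1]{paul} states that the opinions converge to the target while the susceptibility error settles at a residual level. For known susceptibilities $h_i$, they give a schedule that contracts the error by $e^{-C/S}$ at cost $C$, where $S=\sum_i1/h_i$. They assess near-optimality and the cost of learning by simulation, and leave estimation of the network for future work.

We prove near-optimality and determine the order of the cost of learning, with an unknown network and scalar noisy feedback. Our method uses the fact that an idle network stores the effect of an intervention in its consensus value. This value can be polled for as long as needed without consuming the signal. Several ingredients are borrowed. Pairs of impulses are a classical way to measure second-order Volterra kernels \cite{schetzen}, pulses are known to identify generic bilinear systems \cite{sontag}, and steady states are used for network identification in \cite{sharf}. Exploring and then committing is a standard design \cite{lattimore}; it gives regret of order $T^{2/3}$ for bandits with latent linear dynamics in \cite{choi}. Here we show that no other design improves on its order.

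\textbf{Contributions.}
(1) For a primitive mixing matrix, we give a necessary and sufficient condition for convergence, which corrects and extends \cite[Thm.~2]{paul}. We also bound the optimal error for a given budget from both sides.
(2) Our main result, Theorem~\ref{thm:main}, gives an online algorithm whose expected log-error exceeds the best worst-case guarantee of a fully informed planner by $O(1+CT^{-1/3})$. The excess is $O(1+CT^{-1/2})$ when $C\le T/\log^2T$. The theorem needs a primitive, nonsingular mixing matrix, known input limits below saturation, and an uncontrolled consensus different from the target. Its constants depend on the system. With the information assumed in \cite{paul}, the excess is $O(1)$ and the parameter error is zero.
(3) We prove matching lower bounds on a four-agent network with a per-round spending limit, for $C=T$ and for $C\le T/\log^2T$. They hold even if the network is known and every opinion is observed in Gaussian noise.

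Section~II states the problem. Section~III treats known parameters, and Section~IV develops the estimator. Section~V presents the online algorithm and its guarantee. Section~VI proves the lower bounds, and Section~VII lists limitations.

\section{PRELIMINARIES}
\noindent{\bf Opinion Model.}
There are $n$ agents with opinions $x(t)\in[0,1]^n$, and the target is $\mathbf d=d\one$ with $d\in[0,1]$. As in \cite{paul},
\begin{equation}\label{eq:model}
x(t)=V\big[(I-HU(t))x(t-1)+HU(t)\mathbf d\big].
\end{equation}
Here $V$ is row-stochastic, $H=\mathrm{diag}(h)$ contains the susceptibilities, and $U(t)=\mathrm{diag}(u(t))$ contains the planner's inputs. In the Friedkin--Johnsen (FJ) case, $V=(\Lambda L+I-\Lambda)^{-1}(I-\Lambda)$ for a graph Laplacian $L$ and a diagonal matrix $\Lambda$.

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $e_i$ for the unit vectors. Inequalities between vectors or matrices are entrywise. Let $x'(t)=x(t)-\mathbf d$ and $D_t=I-HU(t)$. A \emph{schedule} $u=(u(1),\dots,u(T))$ gives
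\[
x'(T)=\Phi_u\,x'(0),\qquad \Phi_u=VD_T\cdots VD_1 .
\]

\textit{Costs and input limits.} Round $t$ costs $c(t)=\sum_iu_i(t)$. We put $c_u(t)=\sum_{r\le t}c(r)$ and $c_u=c_u(T)$. Admissible inputs lie in
\[
\cU=\Big\{u:\ 0\le u_i\le\bar u_i,\ \ \textstyle\sum_iu_i\le\bar c\Big\},
\]
where $0<\bar u_i\le\bar c$. Taking $\bar c=\sum_i\bar u_i$ removes the per-round limit. Let $u_0=\min_i\bar u_i$. We consider budgets $0\le C\le\bar cT$, since no more can be spent.

\textit{Observations.} After round $t$ the planner sees the poll
\begin{equation}\label{eq:poll}
y(t)=w(t)^\top x(t)+\xi(t).
\end{equation}
The probability vectors $w(t)$ are arbitrary and unknown. The noise $\xi(t)$ is a martingale difference sequence with conditional variance at most $\sigma^2$. For example, a single agent who answers ``yes'' with probability $x_i(t)$ provides such a poll with $\sigma=1/2$.

\textit{Assumptions.} Fix $\kappa\in(0,1)$ and $\mu>0$.
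\begin{itemize}
\item[(A1)] $V$ is primitive: for some $\ell\ge1$ and $v>0$, all entries of $V^\ell$ are at least $v$.
\item[(A2)] $h_i\ge\mu$ and $h_i\bar u_i\le\kappa$ for all $i$.
\item[(A3)] $V$ is nonsingular and $|\pi^\top x'(0)|\ge\mu$, where $\pi$ is the stationary distribution of $V$.
\end{itemize}
We assume (A1) and (A2) throughout, and (A3) where stated. The FJ matrix of a strongly connected graph with $0<\Lambda_{ii}<1$ is positive and nonsingular. Nonsingularity is also needed for the excitation condition in \cite{paul}. The planner knows $d$, $\cU$, $\kappa$, $\sigma$, $T$ and $C$.

The letters $K$ and $k$ denote large and small positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on $V,\cU,\kappa,\mu$. Note that $h_{\max}:=\max_ih_i\le\kappa/u_0$. By the Perron--Frobenius theorem \cite{seneta}, $\pi>0$ and there is $\varrho\in(0,1)$ such that
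\begin{equation}\label{eq:mix}
|(V^t)_{ij}/\pi_j-1|\le K\varrho^t\qquad\text{for all }i,j,t.
\end{equation}

\noindent{\bf Problem Statement.}
Our benchmark is
\[
\epsilon^*(T,C)=\min\{\|\Phi_u\|:\ u\in\cU^T,\ c_u\le C\}.
\]
Since $\Phi_u\ge0$, we have $\|\Phi_u\|=\|\Phi_u\one\|\le1$. Hence $\epsilon^*$ is the best value of $\|x'(T)\|/\|x'(0)\|$ that a planner who knows $V$, $H$ and the state can guarantee for all initial opinions. If all opinions start strictly on one side of $d$, then $\epsilon^*$ is also the optimum for that initial state, up to the factor $\min_i|x_i'(0)|/\|x'(0)\|$.

A policy chooses inputs in $\cU$ from past observations and always keeps $c_u\le C$. Its \emph{cost of learning} is
\[
\cR=\log\frac{\|x'(T)\|}{\epsilon^*(T,C)\,\|x'(0)\|}.
\]
We seek the smallest possible order of $\E\cR_+$, where $\cR_+=\max\{\cR,0\}$.

\section{ANALYSIS OF SYSTEM DYNAMICS}
We first show that the total disagreement created by a schedule is bounded in terms of its cost, whatever its length. The proof is a coefficient-of-ergodicity argument in the style of \cite{seneta}. Define
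\[
p(t)=VD_t\cdots VD_1\one,\qquad s(t)=1-\frac{\min_ip_i(t)}{\max_ip_i(t)},
\]
and let $\beta=v(1-\kappa)^\ell$.

\begin{lemma}[Relative disagreement]\label{lem:flat}
If $0\le h_iu_i(t)\le\kappa$ for all $i,t$, then
\[
1-s(t)\ge\beta\quad\text{and}\quad\sum_{t=0}^Ts(t)\le\frac{\ell h_{\max}}{v}\,c_u .
\]
\end{lemma}
\begin{proof}
Put $u(t)=0$ and $p(t)=\one$ for $t\le0$. Let $\eta(t)=\max_ih_iu_i(t)$, which is at most $\kappa$ and at most $h_{\max}c(t)$. With $\omega=\prod_{r=t-\ell+1}^t(1-\eta(r))$,
\[
\omega V^\ell p(t-\ell)\le p(t)\le V^\ell p(t-\ell).
\]
For any vector $p$, the entries of $V^\ell p$ lie between $v\max_ip_i+(1-v)\min_ip_i$ and $\max_ip_i$. Therefore
\[
1-s(t)\ge\omega\,\big(1-(1-v)s(t-\ell)\big).
\]
The right side is at least $\beta$. The same inequality gives
\[
s(t)\le(1-v)s(t-\ell)+\sum_{r=t-\ell+1}^t\eta(r).
\]
Summing over $t\le T$ yields $v\sum_ts(t)\le\ell h_{\max}c_u$.
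\end{proof}

Let $M(u)=\pi^\top\Phi_u\one$. Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:M}
\Phi_u\one\ge\beta\|\Phi_u\|\one,\qquad M(u)\le\|\Phi_u\|\le M(u)/\beta .
\end{equation}
Expanding the matrix product shows that
\begin{equation}\label{eq:path}
M(u)=\E\prod_{t=1}^T\big(1-h_{X_t}u_{X_t}(t)\big),
\end{equation}
where $X_T,\dots,X_1$ is a stationary Markov chain with transition matrix $V$. The same expression appears as the probability of missing a moving target in search theory \cite{brown}.

\subsection{Stability under Time-Varying Inputs}
Let $G_t=\sum_i\pi_ih_iu_i(t)$, $G=\sum_{t=1}^TG_t$, and $\phi=-\kappa^{-1}\log(1-\kappa)$.

\begin{theorem}[Characterization of convergence]\label{thm:stab}
If $0\le h_iu_i(t)\le\kappa$ for all $i,t$, then
\begin{equation}\label{eq:twosided}
e^{-\phi G}\le\|\Phi_u\|\le\beta^{-1}e^{-\beta G}.
\end{equation}
For such inputs, $x(t)\to\mathbf d$ exponentially from every initial state if and only if $\liminf_tc_u(t)/t>0$. For any inputs with $0\le h_iu_i(t)<1$, $x(t)\to\mathbf d$ from every initial state if and only if $\sum_tc(t)=\infty$.
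\end{theorem}
\begin{proof}
The lower bound follows from \eqref{eq:path}, the inequality $1-z\ge e^{-\phi z}$ on $[0,\kappa]$, and Jensen's inequality. For the upper bound, $\pi^\top V=\pi^\top$ gives
\begin{align*}
\pi^\top p(t)&=\pi^\top p(t-1)-\textstyle\sum_i\pi_ih_iu_i(t)p_i(t-1)\\
&\le\pi^\top p(t-1)\,\big[1-(1-s(t-1))G_t\big].
\end{align*}
Consequently
\begin{equation}\label{eq:upper}
M(u)\le\exp\Big(-\sum_{t=1}^T(1-s(t-1))G_t\Big),
\end{equation}
and Lemma~\ref{lem:flat} and \eqref{eq:M} complete \eqref{eq:twosided}.

Convergence from every initial state is equivalent to $\|\Phi_u\|\to0$, with the same rate, because a consensus state other than $\mathbf d$ attains the norm. The exponential criterion now follows from $kc_u\le G\le Kc_u$.

Suppose only that $0\le h_iu_i(t)<1$. If the total cost is finite, then $u(t)\to0$, so $\sup_{i,t}h_iu_i(t)<1$. The lower bound in \eqref{eq:twosided}, with a suitable $\kappa$, then excludes convergence. If the total cost is infinite, replace $u_i(t)$ by $\min\{u_i(t),\kappa/h_i\}$. This can only increase $\Phi_u$ and leaves the cost infinite, so the upper bound applies.
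\end{proof}

\begin{remark}
Theorem~2 of \cite{paul} asserts exponential convergence whenever $0<h_iu_i(t)<1$. This needs a further hypothesis: $h_iu_i(t)=4^{-t}$ gives $\|\Phi_u\|=\prod_{t=1}^T(1-4^{-t})\ge2/3$. The uniform lower bound on all inputs in \cite[Remark~3]{paul} is sufficient. For primitive $V$, Theorem~\ref{thm:stab} gives the exact condition, and shows that one controlled agent is enough.
\end{remark}

\subsection{Feasibility under Budget and Time Constraints}
\begin{corollary}[Accuracy for a given budget]\label{cor:budget}
We have $kC-K\le\log(1/\epsilon^*(T,C))\le KC$. If $C\le u_0T$ and $g=\max_i\pi_ih_i$, then
\[
e^{-\phi gC}\le\epsilon^*(T,C)\le\beta^{-1}e^{-gC+KC^2/T}.
\]
\end{corollary}
\begin{proof}
Every feasible schedule has $G\le gC$, and some feasible schedule costs $\min\{C,u_0T\}\ge u_0C/\bar c$. Thus \eqref{eq:twosided} gives all but the last inequality. For that one, spend $C/T$ per round on an agent attaining $g$. By Lemma~\ref{lem:flat}, the sum in \eqref{eq:upper} is at least $gC-KC^2/T$.
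\end{proof}

The exponent $g$ reflects the preference for central agents found in \cite{morarescu}. It is at least the exponent $1/S$ of \cite{paul}, since $1=\sum_i\pi_i\le gS$. On a star with the random-walk Laplacian, $\Lambda=\lambda I$ and $h=\one$, we have $g=1/2$ and $1/S=1/n$.

A learner must set aside time and budget. To bound the resulting loss, we use the pipage rounding idea of \cite{ageev}. Call round $t$ \emph{light} if $0<c(t)<u_0$.

\begin{lemma}[Concentrating the inputs]\label{lem:pipage}
Every schedule in $\cU^T$ can be replaced by one in $\cU^T$ with the same cost, no larger $M$, and at most one light round.
\end{lemma}
\begin{proof}
If two rounds $r\ne t$ are light, multiply $u(r)$ by $1+z/c(r)$ and $u(t)$ by $1-z/c(t)$. The total cost is unchanged. The inputs stay admissible on the interval of $z$ where both round costs lie in $[0,u_0]$. By \eqref{eq:path}, $M$ is a polynomial in $z$ of degree at most two whose coefficient of $z^2$ is nonpositive. So $M$ does not increase when $z$ moves to a suitable endpoint, where there are fewer light rounds. Repeat this step.
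\end{proof}

\begin{lemma}[Reserving time and budget]\label{lem:reserve}
Let $1\le B\le T$ be an integer and $0\le b\le C$. Then
\begin{equation}\label{eq:reserve}
\log\frac{\epsilon^*(T-B,C-b)}{\epsilon^*(T,C)}\le K\Big(1+b+\frac{CB}{T}\Big).
\end{equation}
If $B\le T/2$ and $C\le T/\log^2T$, the term $CB/T$ can be omitted.
\end{lemma}
\begin{proof}
Let $\gamma=h_{\max}/(1-\kappa)$. Lowering $u_i(t)$ by $z$ multiplies $1-h_iu_i(t)$ by at most $1+\gamma z$. Lowering the inputs by a total of $b$ therefore multiplies $\|\Phi_u\|$ by at most $e^{\gamma b}$, so we may assume $b=0$. Lowering all inputs to zero shows that
\begin{equation}\label{eq:trivial}
\|\Phi_u\|\ge e^{-\gamma c_u},\qquad\epsilon^*(T,C)\ge e^{-\gamma C}.
\end{equation}

Take an optimal schedule $u$. It contains $\lfloor T/B\rfloor\ge T/(2B)$ disjoint windows of length $B$, and one of them costs at most $2CB/T$. Write $\Phi_u=\Phi_3\Phi_2\Phi_1$, where $\Phi_2$ belongs to this window. By \eqref{eq:M} and \eqref{eq:trivial},
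\[
\|\Phi_u\|\ge\beta^2\|\Phi_3\|\|\Phi_2\|\|\Phi_1\|\ge\beta^2e^{-2\gamma CB/T}\|\Phi_3\Phi_1\|.
\]
Deleting the window proves \eqref{eq:reserve}.

Now let $B\le T/2$ and $C\le T/\log^2T$. If $T$ is bounded, so is $C$, and \eqref{eq:trivial} suffices. Assume therefore that $T$ is large. By Lemma~\ref{lem:pipage}, $M$ has a minimizer with at most $C/u_0+1$ nonzero inputs. Delete its initial and final idle rounds, which leaves $M$ unchanged. Shorten every idle stretch longer than $J=\lceil\log T/\log(1/\varrho)\rceil$ to $J$ rounds. By \eqref{eq:mix}, $V^{J+1}\le(1+K/T)V^j$ for all $j>J$. There are at most $T$ such stretches, so $M$ grows by at most a constant factor. The new length is at most $(C/u_0+1)(J+1)\le T/2$. Append idle rounds to reach length $T-B$, and apply \eqref{eq:M}.
\end{proof}

\section{PARAMETER ESTIMATION}
The estimator in \cite{paul} uses the regressor $V\,\mathrm{diag}(-u_i(t)x_i'(t-1))$. This regressor is summable under every admissible input. Indeed, $|x'(t)|\le VD_t|x'(t-1)|$, and multiplying by $\pi^\top$ and telescoping gives
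\[
\sum_t\sum_i\pi_ih_iu_i(t)\,|x_i'(t-1)|\le\pi^\top|x'(0)|\le1 .
\]
Repeated excitation thus yields only a bounded total signal. We instead apply a fixed number of pulses and measure their lasting effect.

\textbf{Response to One and Two Pulses.}
Let $a=u_0/(n+2n^2)$. A \emph{pulse at $i$} is the input $ae_i$. We use $N=n+n^2$ \emph{probes}: a pulse at $i$, for each $i$, and a pulse at $j$ followed in the next round by a pulse at $i$, for each ordered pair $(i,j)$. Applied at a consensus state, a probe $u$ multiplies $\pi^\top x'$ by $M(u)$. With $W=VH$, these multipliers are
\begin{align*}
r_i&=1-a\pi_ih_i,\\
r_{ij}&=(\pi-a\pi_ih_ie_i)^\top V(\one-ah_je_j)\\
&=1-a\pi_ih_i-a\pi_jh_j+a^2\pi_ih_iW_{ij}.
\end{align*}
If $V$ is nonsingular, then $V^{-1}\one=\one$, so $W^{-1}\one=H^{-1}\one$. The multipliers therefore determine the whole model:
\begin{equation}\label{eq:invert}
\begin{gathered}
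W_{ij}=\frac{r_{ij}-r_i-r_j+1}{a(1-r_i)},\\
h_i=\frac1{(W^{-1}\one)_i},\qquad V=WH^{-1}.
\end{gathered}
\end{equation}

\textbf{The Probing Experiment.}
Fix an integer $m\ge1$. A \emph{pause} consists of $2m$ idle rounds. The experiment begins with pause $0$. For $q=1,\dots,N$, it then applies probe $q$ followed by pause $q$. Its cost is $u_0$ and its length is
\begin{equation}\label{eq:B}
B=n+2n^2+2m(N+1)\le4m(N+1).
\end{equation}
Each pulse has $D_t\ge(1-ah_{\max})I$, and
\begin{equation}\label{eq:quarter}
(1-ah_{\max})^{n+2n^2}\ge1/4 .
\end{equation}

Let $\hat z_q$ be the average of $y(t)-d$ over the last $m$ rounds of pause $q$. Estimate the multiplier of probe $q$ by $\hat z_q/\hat z_{q-1}$. Compute $\hat W$ from \eqref{eq:invert} and replace its negative entries by zero. Then compute $\hat h$ and $\hat V$ from \eqref{eq:invert}. Call the estimate \emph{valid} if all these operations are defined and $0<\hat h_i\bar u_i\le(1+\kappa)/2$ for all $i$. A valid $\hat V$ is row-stochastic, since $\hat V\ge0$ and $\hat V\one=\hat W\hat W^{-1}\one=\one$. We write
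\[
\Delta=\|\hat V-V\|+\|\hat h-h\|.
\]

\begin{lemma}[Estimation error]\label{lem:est}
Let $V$ be nonsingular. Start the experiment from a fixed state in $[0,1]^n$ with $z_0:=\pi^\top x'\ne0$. Let $\bar\xi_q$ be the average noise in $\hat z_q$, and put
\[
\zeta=\frac1{|z_0|}\Big(\varrho^m+\sum_{q=0}^N|\bar\xi_q|\Big).
\]
Then $\E\zeta\le K(\varrho^m+\sigma/\sqrt m)/|z_0|$. There is a constant $\zeta_0>0$ such that, if $\zeta\le\zeta_0$, the estimate is valid and $\Delta\le K\zeta$. The constants do not depend on $z_0$.
\end{lemma}
\begin{proof}
Martingale differences are orthogonal, so $\E|\bar\xi_q|\le\sigma/\sqrt m$. This proves the first claim.

During pause $q$, the quantity $\pi^\top x'$ has a constant value $z_q$. By \eqref{eq:mix} and $\|x'\|\le1$, we have $x'(t)=z_q\one+O(\varrho^m)$ in the last $m$ rounds of the pause. Let $r^{(q)}$ be the multiplier of probe $q$. Since $w(t)$ is a probability vector,
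\[
\hat z_q=z_q+\bar\xi_q+O(\varrho^m),\qquad z_q=r^{(q)}z_{q-1}+O(\varrho^m).
\]
Thus $\hat z_q/z_0=r^{(1)}\cdots r^{(q)}+O(\zeta)$. These products lie in $[1/4,1]$ by \eqref{eq:quarter}. For small $\zeta$, every multiplier is therefore estimated within $O(\zeta)$.

In \eqref{eq:invert} we have $1-r_i\ge a\pi_i\mu$, $\|W^{-1}\|\le\|V^{-1}\|/\mu$, and $(W^{-1}\one)_i\ge u_0$. Each operation is thus Lipschitz on a neighborhood of fixed size around its true argument. Replacing negative entries by zero does not increase the error, because $W\ge0$. Hence $\Delta\le K\zeta$ for small $\zeta$, and validity follows from (A2).
\end{proof}

\textbf{Effect of the Estimation Error.}
Let $\hat\Phi_u$ and $\hat D_t$ be the matrices of the estimated model. An error in $V$ acts in every round, including idle ones. Its total effect is nevertheless proportional to the cost of the schedule.

\begin{lemma}[Transfer between models]\label{lem:transfer}
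There is a constant $\Delta_0>0$ such that, if $\hat V$ is row-stochastic and $\Delta\le\Delta_0$, every admissible schedule of any length satisfies
\[
\big|\log\|\hat\Phi_u\|-\log\|\Phi_u\|\big|\le K\Delta\,c_u .
\]
\end{lemma}
\begin{proof}
For small $\Delta_0$ we have $\hat D_t\ge0$. Put $p=p(t-1)$. Because $(\hat V-V)\one=0$,
\begin{align*}
\hat V\hat D_tp-p(t)={}&\hat V(\hat D_t-D_t)p\\
&+(\hat V-V)(D_tp-\|p\|\one).
\end{align*}
The norm of the right side is at most $\Delta\|p\|\,[(1+h_{\max})c(t)+s(t-1)]$. Also $p(t)\ge(1-\kappa)\beta\|p\|\one$. Hence
\[
(1-\chi_t)p(t)\le\hat V\hat D_tp(t-1)\le(1+\chi_t)p(t),
\]
where $\chi_t=K\Delta(c(t)+s(t-1))$. For small $\Delta_0$, all $\chi_t$ are at most $1/2$. Since $\hat V\hat D_t\ge0$, induction gives
\[
\prod_t(1-\chi_t)\,\Phi_u\one\le\hat\Phi_u\one\le\prod_t(1+\chi_t)\,\Phi_u\one .
\]
Finally, $\sum_t\chi_t\le K\Delta c_u$ by Lemma~\ref{lem:flat}.
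\end{proof}

\section{ONLINE CONTROL ALGORITHM}
Algorithm~\ref{alg} runs the experiment once and then optimizes in the estimated model. It always respects the input limits and the budget.

\begin{algorithm}[t]
\caption{Online Control from Polls}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input} $d,\cU,\kappa,T,C$ and $m$; compute $B$ from \eqref{eq:B}
\If{$C<u_0$ or $B>T/2$}
\State apply $u=0$ until time $T$ and stop\label{line:idle}
\EndIf
\State Run the probing experiment and compute $(\hat V,\hat h)$
\If{the estimate is not valid}
\State apply $u=0$ until time $T$ and stop
\EndIf
\State Among $u\in\cU^{T-B}$ with $c_u\le C-u_0$, find $\hat u$ that minimizes $\|\hat\Phi_u\|$ to within a factor $2$\label{line:plan}
\State Apply $\hat u$ in the remaining $T-B$ rounds
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Cost of learning]\label{thm:main}
Assume (A1)--(A3) and the observation model \eqref{eq:poll}. Let $T\ge2$ and $0\le C\le\bar cT$.
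\begin{enumerate}
\item[(a)] With $m=\lceil(\sigma T)^{2/3}+\log^2T\rceil$, Algorithm~\ref{alg} satisfies
\[
\E\cR_+\le K\Big(1+C\Big(\frac{\sigma^2}{T}\Big)^{1/3}+\frac{C\log^2T}{T}\Big).
\]
\item[(b)] If $C\le T/\log^2T$, then with $m=\lceil T/(16(N+1))\rceil$ it satisfies
\[
\E\cR_+\le K\Big(1+\frac{\sigma C}{\sqrt T}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\|x'(t)\|$ never increases, \eqref{eq:trivial} gives $\cR\le\gamma C$ on every run. This settles the cases that end at line~\ref{line:idle}, as follows. If $C<u_0$, then $\cR\le K$. If $B>T/2$, then $m/T>1/(8(N+1))$ by \eqref{eq:B}. In (a) this gives $\cR\le KCm/T$, which is within the stated bound. In (b) it forces $T<16(N+1)$, so $\cR\le K$.

Otherwise the experiment is run. Decrease $\zeta_0$ so that $\zeta\le\zeta_0$ implies $\Delta\le\Delta_0$. Let $u^\circ$ attain $\epsilon^*(T-B,C-u_0)$. If $\zeta\le\zeta_0$, Lemmas~\ref{lem:est} and~\ref{lem:transfer} give
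\begin{align*}
\|\Phi_{\hat u}\|&\le e^{K\zeta C}\|\hat\Phi_{\hat u}\|\le2e^{K\zeta C}\|\hat\Phi_{u^\circ}\|\\
&\le2e^{2K\zeta C}\,\epsilon^*(T-B,C-u_0).
\end{align*}
Moreover, $\|x'(T)\|\le\|\Phi_{\hat u}\|\,\|x'(0)\|$. By Lemma~\ref{lem:reserve},
\begin{equation}\label{eq:pathwise}
\cR_+\le K\big(1+Cm/T+C\zeta\big),
\end{equation}
and in case (b) the term $Cm/T$ can be omitted. If $\zeta>\zeta_0$, the same bounds hold because $\cR_+\le\gamma C\le\gamma C\zeta/\zeta_0$.

Now take expectations. By Lemma~\ref{lem:est} and (A3), $\E\zeta\le K(\varrho^m+\sigma/\sqrt m)$. For both choices of $m$ we have $C\varrho^m\le\bar cT\varrho^m\le K$. In (a),
\[
\frac{\sigma}{\sqrt m}\le\Big(\frac{\sigma^2}T\Big)^{1/3},\qquad
\frac mT\le\Big(\frac{\sigma^2}T\Big)^{1/3}+\frac{1+\log^2T}{T},
\]
and $C/T\le\bar c$. In (b), $\sigma/\sqrt m\le K\sigma/\sqrt T$.
\end{proof}

By Corollary~\ref{cor:budget}, $\log(1/\epsilon^*)$ has order $C$ for large $C$. For fixed $\sigma$, Theorem~\ref{thm:main} therefore gives $\E\cR_+=o(\log(1/\epsilon^*))$ as $C\to\infty$, so the algorithm attains the optimal error exponent. For $C=O(\sqrt T)$, the expected cost of learning is bounded.

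\begin{remark}[Computation]
Line~\ref{line:plan} takes $T^{O(n)}$ operations by dynamic programming. Round the inputs down to multiples of $k/T$. After each step, round the logarithms of the entries of $\hat V\hat D_t\cdots\hat V\hat D_1\one$ to the same grid. The one-step maps are monotone and homogeneous, so all roundings together change the final norm by a factor $e^{O(k)}$. The logarithms lie in an interval of length $O(T)$, so there are $T^{O(n)}$ rounded states. At each time it suffices to store the cheapest way to reach each of them.
\end{remark}

\textbf{Combined State and Parameter Errors.}
The same tools remove the residual parameter error of \cite[Prop.~1]{paul}. Part (a) below uses the information assumed there. Its condition on $x(0)$ is also needed to start the exploration phase in \cite{paul}.

\begin{corollary}[No residual error]\label{cor:exact}
Let $V$ be nonsingular.
\begin{enumerate}
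\item[(a)] Suppose that $V$ is known, $x(t)$ is observed exactly, and $x_i(0)\ne d$ for all $i$. For $T\ge1$ and $C>0$, there is a policy that identifies $h$ exactly in one round and has $\cR\le K$.
\item[(b)] Suppose that $V$ is unknown, only the polls \eqref{eq:poll} are observed, and all opinions start strictly on one side of $d$. Repeat the experiment indefinitely, with no total budget, using $m=32^j$ in repetition $j$. Then $x(t)\to\mathbf d$, and $(\hat V,\hat h)\to(V,h)$ almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $b=\min\{C,u_0\}$ and apply $u(1)=(b/n)\one$. The identity $(V^{-1}x'(1))_i=(1-bh_i/n)x_i'(0)$ determines $h_i$. Continue with an optimal schedule for $(T-1,C-b)$, and use Lemma~\ref{lem:reserve} with $B=1$.

(b) The total cost is infinite, so $x(t)\to\mathbf d$ by Theorem~\ref{thm:stab}. The states are deterministic, and the entries of $x'$ keep their common sign. By \eqref{eq:quarter}, repetition $j$ starts with $|z_0|\ge4^{-j}\min_i|x_i'(0)|$. The series $\sum_j4^j(\varrho^{32^j}+\sigma32^{-j/2})$ converges, so the variables $\zeta_j$ of Lemma~\ref{lem:est} satisfy $\E\sum_j\zeta_j<\infty$. Thus $\zeta_j\to0$ almost surely. The estimates are then eventually valid, and they converge.
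\end{proof}

\section{COST OF PARAMETER ESTIMATION}
We now bound the cost of learning from below, for a planner with more information. It knows $V$ and $x(0)$, and it observes the whole vector $x(t)$ plus independent $\mathcal N(0,\sigma^2I)$ noise. It can thus form polls of the type \eqref{eq:poll}.

We use the two-point method and three standard facts \cite[Ch.~14--15]{lattimore}. First, let $\mathbb P,\tilde{\mathbb P}$ be the laws of the first $T$ rounds of one policy under two susceptibility vectors. Let $x,\tilde x$ be the trajectories of the two models under the realized inputs. The chain rule for relative entropy gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=\frac1{2\sigma^2}\,\E_{\mathbb P}\sum_{t=1}^T\|x(t)-\tilde x(t)\|_2^2 .
\end{equation}
Second, the total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker). Third, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Bretagnolle--Huber).

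\textbf{A Network with Two Optimal Campaigns.}
Place agents $1,2,3,4$ on a ring with adjacency matrix $A$. Take $L=I-A/2$ and $\Lambda=\lambda I$ with $0<\lambda<1$. The FJ matrix is
\[
V=(I+\tau L)^{-1},\qquad\tau=\lambda/(1-\lambda).
\]
Let $\bar u_i=\bar c=1$, $d=0$, $x(0)=\one$, and
\[
h^\theta=\tfrac12(1+\theta,\,1-\theta,\,1+\theta,\,1-\theta),\qquad|\theta|\le\tfrac12 .
\]
Then (A1)--(A3) hold with $\ell=1$, $\kappa=3/4$ and $\mu=1/4$. So Theorem~\ref{thm:main} applies with one constant for all $\theta$. Write $M_\theta$ for $M$ under $h^\theta$.

\begin{lemma}[Optimal schedules on the ring]\label{lem:ring}
There is an absolute constant $\tau_0$ with the following property. For $\tau\ge\tau_0$ and integers $1\le C\le T$, the minimum of $M_0$ over $u\in\cU^T$ with $c_u\le C$ is attained by a schedule that spends all of $C$ on agents $1$ and $3$. It is also attained by one that spends all of $C$ on agents $2$ and $4$.
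\end{lemma}
\begin{proof}
Since $M_0$ is nonincreasing in the inputs, some minimizer costs exactly $C$. By Lemma~\ref{lem:pipage} and the integrality of $C$, we may assume that every round costs $0$ or $1$. Since $M_0$ is affine in each $u(t)$, we may also assume that every nonzero input is a unit vector.

In this proof the constants in $O(\cdot)$ are absolute. Let $\Pi=\frac14\one\one^\top$. The symmetric matrix $L$ has eigenvalues $0,1,1,2$. Its pseudoinverse $Q$ is the circulant matrix with first row $\frac18(5,-1,-3,-1)$, and $Q\one=0$. Diagonalizing $L$ gives, for $\tau\ge1$,
\begin{align*}
V&=\Pi+\tau^{-1}Q+O(\tau^{-2}),\\
V^q&=\Pi+O(\tau^{-2})\quad\text{uniformly in }q\ge2 .
\end{align*}
In particular, a positive vector $y$ with mean $\bar y$ satisfies $Vy=\bar y(\one+O(\tau^{-1}))$, because $\|y\|\le4\bar y$.

Consider two successive nonzero inputs, $e_i$ and, $q\ge1$ rounds later, $e_j$. Split the product defining $M_0$ between them. By the last observation and the symmetry of $V$, we get $M_0=\omega f_+^\top V^qf_-$, where $\omega>0$ and
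\[
f_-=\one-\tfrac12e_i+O(\tau^{-1}),\quad f_+=\one-\tfrac12e_j+O(\tau^{-1}).
\]
Here $f_-$ depends only on the inputs up to $e_i$, and $f_+$ only on those from $e_j$ onward. Therefore
\[
\frac{M_0}{\omega}=f_+^\top\Pi f_-+\mathbb I_{\{q=1\}}\frac{Q_{ji}}{4\tau}+O(\tau^{-2}).
\]

Now move all inputs from $e_j$ onward $q-1$ rounds earlier, and rotate them around the ring so that $j$ becomes opposite to $i$. The added final idle rounds have no effect, since $\pi^\top V=\pi^\top$. Rotations preserve $V$, $\pi$ and $h^0$. So the change only permutes the entries of $f_+$ and sets $q=1$. It preserves $\omega$ and $f_+^\top\Pi f_-$.

The new middle term is $-3/(32\tau)$. The old one was at least $-1/(32\tau)$, unless $q=1$ and $j$ was already opposite to $i$. For large $\tau$, minimality forces the latter case. Hence the minimizer uses only one pair of opposite agents. Rotating it gives the other pair.
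\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix the ring with $\tau\ge\tau_0$. Let $0<\sigma^2\le T$, and let $1\le C\le T$ be an integer. Every policy, possibly randomized, with the information described in this section satisfies
\[
\sup_{|\theta|\le1/2}\E_\theta\cR\ge k\,\frac{\sigma C}{\sqrt T}-K .
\]
If $C=T$, it also satisfies
\[
\sup_{|\theta|\le1/2}\E_\theta\cR\ge k\,(\sigma T)^{2/3}-K .
\]
\end{theorem}
\begin{proof}
Let $F_\theta=-\log M_\theta$, let $F_\theta^*$ be its maximum over feasible schedules, and put $R_\theta(u)=F_\theta^*-F_\theta(u)\ge0$. Since $x'(0)=\one$, we have $\|x'(T)\|=\|\Phi_u\|$. By \eqref{eq:M}, $\cR\ge R_\theta(u)+\log\beta$, so it suffices to bound $\E_\theta R_\theta$.

\emph{Step 1: every unit of effort helps.}
Let $\alpha=v\beta/4$. Wherever all products $h^\theta_ju_j(r)$ lie in $[0,3/4]$, we claim that
\begin{equation}\label{eq:marginal}
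\partial F_\theta/\partial u_i(t)\ge\alpha .
\end{equation}
Write $M_\theta=f^\top D_tp(t-1)$. Here $f^\top=y^\top V$ for some $y>0$, so $f_i\ge v\sum_jf_j$. By Lemma~\ref{lem:flat}, the derivative $h_i^\theta f_ip_i(t-1)/M_\theta$ is at least $h_i^\theta v\beta\ge\alpha$.

Any feasible schedule can be increased to one of cost $C$. Thus \eqref{eq:marginal} gives
\begin{equation}\label{eq:idle}
F_\theta(u)\ge\alpha c_u,\qquad R_\theta(u)\ge\alpha(C-c_u).
\end{equation}

\emph{Step 2: no schedule suits both signs of $\theta$.}
Let $0<\delta\le\alpha/2$. Let $u^\circ$ be the schedule of Lemma~\ref{lem:ring} on agents $1$ and $3$. By \eqref{eq:marginal},
\[
F_\delta^*\ge F_\delta(u^\circ)=F_0((1+\delta)u^\circ)\ge F_0^*+\alpha\delta C .
\]
The other pair of agents gives the same bound for $F_{-\delta}^*$. For any admissible input $u=u(t)$,
\begin{align*}
(1-h_i^\delta u_i)(1-h_i^{-\delta}u_i)&=(1-u_i/2)^2-\delta^2u_i^2/4\\
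&\ge(1-u_i/2)^2(1-\delta^2u_i^2)\\
&\ge(1-u_i/2)^2e^{-2\delta^2c(t)} .
\end{align*}
The Cauchy--Schwarz inequality in \eqref{eq:path} now gives $M_\delta M_{-\delta}\ge M_0^2e^{-2\delta^2C}$. Hence $F_\delta+F_{-\delta}\le2F_0^*+2\delta^2C$, and every feasible schedule satisfies
\[
R_\delta(u)+R_{-\delta}(u)\ge2\alpha\delta C-2\delta^2C\ge\alpha\delta C .
\]
Integrate this against the minimum of the laws $\mathbb P_\delta$ and $\mathbb P_{-\delta}$, and write $\mathrm{KL}=\mathrm{KL}(\mathbb P_\delta\|\mathbb P_{-\delta})$. By Pinsker's inequality,
\begin{equation}\label{eq:twopoint}
\mathrm{KL}\le\tfrac12\ \Longrightarrow\ \E_\delta R_\delta+\E_{-\delta}R_{-\delta}\ge\tfrac12\alpha\delta C .
\end{equation}

\emph{Step 3: spending removes the signal.}
Fix the inputs, and let $x^\theta(t)$ be the trajectory under $h^\theta$. By \eqref{eq:M} and the first inequality in \eqref{eq:idle}, applied to the first $t$ rounds, $\|x^\theta(t)\|\le\beta^{-1}e^{-\alpha c_u(t)}$. Each entry of $x^\theta(t)$ is a nonnegative combination of products $\prod_{r\le t}(1-h^\theta_{i_r}u_{i_r}(r))$. The logarithmic derivative in $\theta$ of such a product has absolute value at most $2c_u(t)$. Therefore
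\[
\|x^\delta(t)-x^{-\delta}(t)\|\le4\delta\beta^{-1}c_u(t)e^{-\alpha c_u(t)} .
\]
Since $z^2e^{-\alpha z}$ is bounded for $z\ge0$, \eqref{eq:KL} gives a constant $K_1$ such that
\begin{equation}\label{eq:info}
\mathrm{KL}\le\frac{K_1\delta^2}{\sigma^2}\,\E_\delta\sum_{t=1}^Te^{-\alpha c_u(t)} .
\end{equation}

\emph{Step 4: choice of $\delta$.}
The sum in \eqref{eq:info} is at most $T$. Take $\delta=k\sigma/\sqrt T\le k$. For small $k$ we have $\mathrm{KL}\le1/2$, and \eqref{eq:twopoint} gives the first bound.

Now let $C=T$. Each round costs at most $1$, so \eqref{eq:idle} gives
\[
c_u(t)\ge t-(T-c_u)\ge t-R_\delta(u)/\alpha .
\]
The sum in \eqref{eq:info} is thus at most $\sum_{t\ge1}\min\{1,e^{R_\delta-\alpha t}\}\le K_2(1+R_\delta)$ for a constant $K_2$. Put $Z=(\sigma T)^{2/3}$. We may assume $Z\ge1$, since the claim is otherwise trivial. Take $\delta=kZ/T=k(\sigma^2/T)^{1/3}\le k$. If $\E_\delta R_\delta\ge Z$, we are done. If not,
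\[
\mathrm{KL}\le2K_1K_2\,\delta^2Z/\sigma^2=2K_1K_2k^2\le\tfrac12
\]
for small $k$. Then \eqref{eq:twopoint} gives the second bound, because $\delta C=kZ$.
\end{proof}

For fixed $\sigma>0$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the minimax value of $1+\E\cR$ on this family as $T$ grows. It is $\Theta(T^{2/3})$ for $C=T$, and $\Theta(1+C/\sqrt T)$ for integers $C\le T/\log^2T$.

\textbf{When a Residual Error Is Unavoidable.}
The convergence of the state in Corollary~\ref{cor:exact}(b) is slow. Under noise, this is necessary for consistent estimation.

\begin{proposition}
Let $x(0)\ge\mathbf d$ and $\sigma>0$. Let $h\le\tilde h$ be distinct vectors satisfying (A2). Suppose that a policy with the observations of this section runs indefinitely, and that $\Gamma=\E\sum_t\|x'(t)\|_2^2$ is finite under $h$. Then no estimator converges in probability to the true susceptibilities under both $h$ and $\tilde h$.
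\end{proposition}
\begin{proof}
Under the same inputs, $0\le\tilde x'(t)\le x'(t)$. By \eqref{eq:KL}, the relative entropy is at most $\Gamma/(2\sigma^2)$ for every horizon. By the Bretagnolle--Huber inequality, the sum of the errors of any test between $h$ and $\tilde h$ stays bounded away from zero. An estimator consistent under both would give tests whose errors vanish.
\end{proof}

\section{CONCLUSIONS}
Under (A1)--(A3), one noisy poll per round suffices to attain the optimal worst-case error exponent in \eqref{eq:model}, without knowledge of the network or the susceptibilities. The remaining cost of learning has the smallest possible order in two regimes: when the budget covers full spending in every round, and when $C\le T/\log^2T$.

The constants depend on the size, mixing and conditioning of the network, and we have not optimized them. The planning step is polynomial in $T$ only for fixed $n$. The lower bounds concern one family of networks, and they do not match the upper bound between the two regimes. If opinions start on both sides of the target, an informed planner may beat the worst-case benchmark by using cancellation, and we do not claim to match that planner. Process noise and heterogeneous targets are not covered.

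\end{document}
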